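\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{A Short Proof of Boosting for Logarithmic Time Multiclass Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the boosting theorem of Choromanska and Langford for decision trees with $k$ classes. Exchanging the roles of the label and the branch turns a split into a binary prediction problem, where the estimate we need follows from $p(1-p)\le 1/4$. A harmonic sum then shows that $t$ splits with advantage $\gamma$ leave label entropy at most $\ln k-2\gamma^2\ln(t+1)$. The published statement lacks a normalization and fails for entropy targets near $1$. Our bound proves the normalized statement for every target, with the published constants, and implies the later version of Choromanska, Choromanski and Bojarski. We also prove the statement as printed for exactly those targets at which it holds for all $k$.
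\end{abstract}

\section{Introduction}

This paper asks why a tree made of weak splits learns to separate a large number $k$ of classes. Choromanska and Langford~\cite{CL} score a split by an objective $J$ and score a tree with $t$ splits by the average label entropy $G_t$ of its leaves. Suppose that the heaviest leaf is always the one to be split, and that each split has $J\ge2\gamma$. Their main theorem asserts that, for $\alpha\in(0,1]$,\footnote{They also allow $\alpha=0$, where the threshold is infinite and nothing is asserted.}
\begin{equation}
t\ \ge\ N(\alpha):=(1/\alpha)^{4(1-\gamma)^2\ln k/\gamma^2}
\quad\Longrightarrow\quad G_t\le\alpha .
\label{eq:claim}
\end{equation}

Their proof works on the simplex of label distributions. It computes the distributions in the two children, imports the strong concavity of entropy in the $\ell_1$ norm, and converts the resulting distance into $J$. It then bounds the weight of the split leaf in terms of $G_t$, uses balancedness, and arrives at a recurrence whose solution is taken from~\cite{KM}.

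Is any of this needed? A split tells us as much about the label as the label tells us about the split, and the outcome of a split is one bit however large $k$ is. So we only need the entropy of a coin. One second derivative shows that each split removes $2\gamma^2$ nats per unit of weight, and these gains add up. The complete argument is in Sections~\ref{sec:pf-lemma} and~\ref{sec:pf-main}. Its tools are the chain rule for entropy and Jensen's inequality in one variable.

The statement itself needs a correction. Take eight equally likely labels and split them perfectly into two groups of four. Then $N(1)=1$ but $G_1=\ln4>1$, so \eqref{eq:claim} fails at $\alpha=1$. The reason is that entropy starts as high as $\ln k$, whereas in the binary analysis of~\cite{KM} it starts at no more than $1$. With the normalized conclusion $G_t\le\alpha\ln k$, the theorem holds for every $\alpha$. Theorem~\ref{thm:main} proves this, along with \eqref{eq:claim} as printed for $\alpha\le e^{-1/2}$.

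Does the correction give anything away? Theorem~\ref{thm:range} identifies the largest $\alpha$ for which \eqref{eq:claim} is true for all $k$. It proves \eqref{eq:claim} up to that point by repeating the same two steps with sharp constants, and gives counterexamples beyond it.

We claim no originality for the inequality at a single node or for the harmonic sum, both credited below. Our contributions are the elementary route from the assumption on $J$ to the theorem, and the exact range of validity of \eqref{eq:claim}.

\subsection{Prior Work}

Kearns and Mansour~\cite{KM} introduced the view of top-down tree growth as boosting, for two classes, and~\cite{CL} follows their plan. Choromanska, Choromanski and Bojarski~\cite[Theorem 6]{CCB} carry out that plan in detail. For $\alpha\in(0,2\ln k]$ they obtain $G_t\le\alpha$ once
\begin{equation}
t\ \ge\ (2\ln k/\alpha)^{4(1-\gamma)^2\ln k/(\gamma^2\log_2e)} .
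\label{eq:ccb}
\end{equation}
This statement accounts for the initial entropy, but its proof still rests on strong concavity in $k$ dimensions. Bounds of a similar shape have been given for wider trees~\cite{JCS} and for multilabel problems~\cite{MC}.

The closest argument to ours is that of Daum\'e, Karampatziakis, Langford and Mineiro~\cite{DKLM}, from whom we take the idea of adding entropy gains along a harmonic series. The same device appears in~\cite{BLMT} for binary labels. In~\cite{DKLM}, however, a fixed entropy gain at every node is the \emph{assumption}. That result therefore leaves out the passage from $J$ to entropy, which is the analytic part of~\cite{CL,CCB} and the part we replace.

The estimates for a single node are known in information theory. Lemma~\ref{lem:node} is the case of Pinsker's inequality~\cite{CT} that compares the joint law of a label and a bit with the product of their marginals, and the second derivative we use is the standard one behind that inequality. The sharp constant in Section~\ref{sec:pf-range} is due to Hall~\cite{Hall} for two binary variables. We prove both estimates directly. The counterexample in that section adapts the idea of repeatedly halving a posterior through a noisy channel, which goes back to Horstein~\cite{Horstein}.

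\section{Framework and theoretical analysis}

We fix the model, bound the gain from one split, and then sum over the tree. All proofs are in the Supplementary material.

\subsection{Setting}

Examples $x$ and their labels in $\{1,\dots,k\}$, $k\ge2$, come from a fixed distribution. Each internal node holds a hypothesis $h:\mathcal X\to\{-1,1\}$ that selects a child. The \emph{weight} $w_l$ of a node $l$ is the probability of reaching it, and $\pi_{l,i}$ is the probability of label $i$ given that $l$ is reached.

A \emph{run} begins with the root alone and repeatedly splits a leaf of largest weight, with ties broken arbitrarily. After $t$ splits there are $t+1$ leaves, and we set
\[
G_t=\sum_{\text{leaves }l}w_l\sum_{i=1}^k\pi_{l,i}\ln\frac1{\pi_{l,i}} .
\]
Thus $G_t\ge0$, and $G_0\le\ln k$ is the entropy of the label. Labels of probability zero are omitted from all sums.

\subsection{The objective and the gain from one partition}

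Fix a node and a hypothesis $h$, and condition on reaching the node. Write $\pi_i$ for the probability of label $i$, and let
\[
P_i=P(h(x)>0\mid i),\qquad \beta=P(h(x)>0)=\sum_i\pi_iP_i .
\]
The objective of~\cite{CL} is
\[
J(h)=2\sum_i\pi_i\,|P_i-\beta| .
\]

\begin{lemma}
\label{lem:node}
Splitting a leaf of weight $w$ with $h$ lowers the entropy of the tree by at least $wJ(h)^2/2$.
\end{lemma}

\subsection{Quality of the whole tree}

\begin{definition}[Weak Hypothesis Assumption]
\label{def:wha}
Let $\gamma\in(0,1/2]$. A run satisfies the assumption if each of its splits has $J(h)\ge2\gamma$.
\end{definition}

This asks less than~\cite{CL} does, in two ways. First, that paper requires $\gamma\le\beta\le1-\gamma$, of which we keep only the consequence $\gamma\le1/2$. Second, it asks for a weak hypothesis under every distribution. Read literally this cannot be met, because $J=0$ under a point mass, and \eqref{eq:claim} is then vacuously true. The proof in~\cite{CL} uses only the distributions at the nodes being split, as we do. When we say that \eqref{eq:claim} fails, we mean under this reading. In our counterexamples every node, leaves included, has a weak hypothesis with $\beta=1/2$.

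\begin{theorem}
\label{thm:main}
Every run of $t$ splits that satisfies the Weak Hypothesis Assumption has
\begin{equation}
G_t\ \le\ G_0-2\gamma^2\ln(t+1).
\label{eq:main}
\end{equation}
In particular, let $\alpha\in(0,1]$ and $t\ge N(\alpha)$. Then $G_t\le\alpha\ln k$, and if $\alpha\le e^{-1/2}$ then also $G_t\le\alpha$.
\end{theorem}

In outline, the $s$-th split acts on the heaviest of $s$ leaves, so by Lemma~\ref{lem:node} it gains at least $2\gamma^2/s$. Summing gives \eqref{eq:main}, and the rest is substitution.

Inequality \eqref{eq:main} is stronger than the theorem it replaces. For any target $\alpha\ge0$, it gives $G_t\le\alpha$ as soon as
\[
t+1\ge(ke^{-\alpha})^{1/(2\gamma^2)},
\]
which stays bounded as $\alpha\to0$. Since $G_t\ge0$, it also shows that every run of weak splits is shorter than $k^{1/(2\gamma^2)}$, and hence shorter than $N(\alpha)$ when $\alpha\le e^{-1/2}$. Guarantees such as \eqref{eq:claim} are therefore best read as halting statements: if we split while the target is unmet, and the weak learner succeeds at each call, then we stop within $\lceil N(\alpha)\rceil$ splits. Section~\ref{sec:more} derives \eqref{eq:ccb} and covers runs that skip pure leaves.

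\subsection{The exact range of the printed statement}

Let $\phi(p)=-p\ln p-(1-p)\ln(1-p)$ be the entropy of a coin, and define
\[
C(\gamma)=\ln2-\phi(\tfrac12+\gamma),\qquad
\alpha^*(\gamma)=2^{-\gamma^2/(4(1-\gamma)^2C(\gamma))}.
\]

\begin{theorem}
\label{thm:range}
Fix $\gamma\in(0,1/2]$ and $\alpha\in(0,1]$. Implication \eqref{eq:claim} holds for all $k\ge2$ and all runs satisfying the Weak Hypothesis Assumption if and only if $\alpha\le\alpha^*(\gamma)$.
\end{theorem}

For example, $\alpha^*(1/2)=e^{-1/4}\approx0.78$, and $\alpha^*(\gamma)\to2^{-1/8}\approx0.92$ as $\gamma\to0$. Theorem~\ref{thm:main} does not depend on this refinement.

\section{Conclusion}

The boosting property of $J$ comes down to the curvature of the binary entropy function and the fact that the largest of $s$ weights summing to one is at least $1/s$. The number of classes enters only through the entropy at the root. Like the theorem of~\cite{CL}, our results concern the idealized top-down procedure and not the online LOMtree algorithm.

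\newpage
\begin{center}
{\Large\bf Supplementary Material}
\end{center}

\section{Proof of Lemma~\ref{lem:node}}
\label{sec:pf-lemma}

\begin{proof}
Condition on reaching the leaf. Let $Y$ be the label, let $B=h(x)$, and let $H$ denote Shannon entropy. The split lowers the entropy of the tree by $wI$, where $I=H(Y)-H(Y\mid B)$. Expanding $H(Y,B)$ by the chain rule in both orders gives
\begin{equation}
I=H(B)-H(B\mid Y)=\phi(\beta)-\sum_i\pi_i\phi(P_i).
\label{eq:swap}
\end{equation}
The function $f(p)=\phi(p)+2(p-\beta)^2$ is concave on $[0,1]$, because $f''(p)=4-\frac1{p(1-p)}\le0$. Jensen's inequality gives $f(\beta)\ge\sum_i\pi_if(P_i)$, which is the first step in
\[
I\ \ge\ 2\sum_i\pi_i(P_i-\beta)^2\ \ge\ 2\Big(\sum_i\pi_i|P_i-\beta|\Big)^2=\frac{J(h)^2}{2}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:pf-main}

\begin{proof}
Before the $s$-th split there are $s$ leaves of total weight $1$, so the heaviest has weight at least $1/s$. By Lemma~\ref{lem:node},
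\[
G_0-G_t\ \ge\ 2\gamma^2\sum_{s=1}^t\frac1s\ \ge\ 2\gamma^2\ln(t+1).
\]
If $t\ge N(\alpha)$, the right side is at least $8(1-\gamma)^2\ln k\,\ln(1/\alpha)$. Since $\gamma\le1/2$ and $G_0\le\ln k$, we get $G_t\le(1+2\ln\alpha)\ln k$. Finally, $1+2\ln\alpha\le\alpha^2\le\alpha$ on $(0,1]$, and $1+2\ln\alpha\le0$ for $\alpha\le e^{-1/2}$.
\end{proof}

\section{Further consequences}
\label{sec:more}

\paragraph{The bound of~\cite{CCB}.}
Let $t$ satisfy \eqref{eq:ccb} and put $a=\alpha/(2\ln k)\in(0,1]$. Since $8(1-\gamma)^2/\log_2e\ge2\ln2>1$, we have $2\gamma^2\ln t\ge\ln k\,\ln(1/a)$. So \eqref{eq:main} gives
\[
G_t\le(1+\ln a)\ln k\le a\ln k=\alpha/2 .
\]

\paragraph{Logarithmic prediction time.}
The expected number of hypotheses evaluated on an example is the total weight of the internal nodes. By Lemma~\ref{lem:node} this is at most $G_0/(2\gamma^2)\le\ln k/(2\gamma^2)$ for any tree whose splits all have $J\ge2\gamma$, in whatever order they were made.

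\paragraph{Skipping pure leaves.}
A leaf carrying a single label has no weak split, so one may prefer to split the heaviest \emph{impure} leaf. The normalized theorem survives this change, by the recurrence used in~\cite{KM,CL}. If the leaf chosen at step $s$ has weight $w$, then $G_{s-1}\le sw\ln k$. Lemma~\ref{lem:node} gives
\[
G_s\le G_{s-1}\Big(1-\frac{2\gamma^2}{s\ln k}\Big)\le G_{s-1}\,e^{-2\gamma^2/(s\ln k)} .
\]
Hence $G_t\le G_0(t+1)^{-2\gamma^2/\ln k}$, which is at most $\alpha^2\ln k$ for $t\ge N(\alpha)$.

\section{Proof of Theorem~\ref{thm:range}}
\label{sec:pf-range}

We have $C(0)=0$ and, for $0\le z<1/2$,
\begin{equation}
C'(z)=\frac12\int_{1/2-z}^{1/2+z}\frac{dp}{p(1-p)}\ \ge\ 4z .
\label{eq:cprime}
\end{equation}
Thus $C$ is increasing, $2\gamma^2\le C(\gamma)\le\ln2$, and $2^{-1/2}\le\alpha^*<1$. Write $\alpha=(\alpha^*)^\rho$ with $\rho\ge0$. By the definition of $\alpha^*$,
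\begin{equation}
C(\gamma)\log_2N(\alpha)=\rho\ln k .
\label{eq:rho}
\end{equation}

\begin{proof}[Proof of sufficiency ($\rho\ge1$)]
We sharpen the gain at a node and then the sum of the weights.

\emph{Each split has $I\ge C(\gamma)$.}
Let $\delta=J(h)/2\ge\gamma$, and let $a\in(0,1)$ be the total probability of the labels with $P_i>\beta$. Put
\[
u(z)=\beta+\frac{z}{2a},\qquad v(z)=\beta-\frac{z}{2(1-a)} .
\]
The positive and negative parts of $\sum_i\pi_i(P_i-\beta)=0$ both equal $\delta/2$. So the average of $P_i$ is $u(\delta)$ over the labels with $P_i>\beta$ and $v(\delta)$ over the others. By \eqref{eq:swap} and the concavity of $\phi$, we have $I\ge F(\delta)$, where
\[
F(z)=\phi(\beta)-a\phi(u(z))-(1-a)\phi(v(z)).
\]
Note that $u(z)-v(z)=z/(2a(1-a))\ge2z$, and in particular $\delta\le1/2$. For $0<z<\delta$,
\[
F'(z)=\frac12\int_{v(z)}^{u(z)}\frac{dp}{p(1-p)}\ \ge\ C'(z).
\]
The inequality follows from \eqref{eq:cprime}: the integrand increases with $|p-1/2|$, so among intervals of length at least $2z$ the integral is smallest on $[1/2-z,1/2+z]$. As $F(0)=0$, we get $I\ge C(\delta)\ge C(\gamma)$.

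\emph{Doubling the number of leaves gains $C(\gamma)$.}
Suppose there are $n$ leaves, with weights $w_1\ge\dots\ge w_n$. After $j-1<n$ further splits, one of the first $j$ is still a leaf, so the next split has weight at least $w_j$. The next $n$ splits therefore have total weight at least $1$.

For $t\ge N(\alpha)$, these two facts and \eqref{eq:rho} give
\[
G_t\le\ln k-C(\gamma)\lfloor\log_2(t+1)\rfloor\le(1-\rho)\ln k+C(\gamma)\le(2-\rho)\ln2 .
\]
Now $2-\rho\le e^{1-\rho}\le(\alpha^*)^{\rho-1}$ and $\ln2<2^{-1/2}\le\alpha^*$. Hence $G_t\le(\alpha^*)^\rho=\alpha$.
\end{proof}

\begin{proof}[Proof of necessity ($\rho<1$)]
Let $t=\lceil N(\alpha)\rceil$ and let the label $Y$ be uniform. For large $k$ we construct a run of $t$ weak splits with $G_t>1$. Every split will have $\beta=1/2$, so the run fills the tree level by level.

If $\gamma=1/2$, take $k$ to be a power of two and let the nodes at depth $j$ read binary digit $j+1$ of the label. These splits have $J=1$. By \eqref{eq:rho}, $t+1\le k^\rho+2\le k/2$ for large $k$, so the digits do not run out. The leaf reached has entropy at most $\ln(t+1)$, and so $G_t\ge\ln k-\ln(t+1)\to\infty$.

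Now let $\gamma<1/2$. Choose $g\in(\gamma,1/2)$ and $\epsilon>0$ with $\rho\,C(g)/C(\gamma)<1-2\epsilon$. Let $d=\lceil\log_2(t+1)\rceil+1$, so that all nodes of the run have depth below $d$. By \eqref{eq:rho}, for large $k$,
\begin{equation}
d\,C(g)\le(1-2\epsilon)\ln k .
\label{eq:depth}
\end{equation}

\emph{Construction.}
An example is $x=(b_1,\dots,b_d,Y)$, and the nodes at depth $j$ read the bit $b_{j+1}\in\{-1,1\}$. We generate the bits in order. Given $b_1,\dots,b_j$, let $\pi$ be the conditional distribution of $Y$. Among the labels with $\pi_i\le k^{-\epsilon}$, form as many disjoint pairs of equal probability as possible. In each pair, give one label $P_i=1/2+g$ and the other $P_i=1/2-g$. Give every unpaired label $P_i=1/2$. Then draw $b_{j+1}=1$ with probability $P_Y$. At this node $\beta=1/2$, and $J/2$ is $g$ times the total probability of the paired labels.

By Bayes' rule, passing to either child multiplies the two probabilities in each pair by $1+2g$ and $1-2g$ in some order, and leaves the others unchanged. By induction on the depth:
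\begin{enumerate}
\item[(i)] all nodes of a given depth have the same multiset of probabilities;
\item[(ii)] each probability equals $k^{-1}(1+2g)^r(1-2g)^s$ for some integers $0\le r,s\le d$;
\item[(iii)] no probability exceeds $2k^{-\epsilon}$.
\end{enumerate}
By (iii), $G_t\ge\epsilon\ln k-\ln2>1$ for large $k$.

\emph{The splits are weak.}
It suffices to show that the unpaired labels have total probability $o(1)$ as $k\to\infty$, uniformly over nodes. Among labels with $\pi_i\le k^{-\epsilon}$, at most one for each value is unpaired. By (ii) and \eqref{eq:depth}, these contribute at most $(d+1)^2k^{-\epsilon}=o(1)$.

For the remaining labels, let $Z_j$ be the value of $\ln\pi_Y$ after $j$ bits, so $Z_0=-\ln k$. Given $Y$ and those bits, the next increment is either identically $0$, or equals $\ln(1\pm2g)$ with probabilities $1/2\pm g$. Its conditional mean is thus $0$ or $C(g)$. Let $M_j$ be the martingale formed by summing the centered increments. Then $\mathbb E M_j^2\le d\ln^2(1-2g)$, and \eqref{eq:depth} gives $Z_j\le-2\epsilon\ln k+M_j$. By Chebyshev's inequality,
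\[
P(Z_j>-\epsilon\ln k)\le\frac{d\ln^2(1-2g)}{(\epsilon\ln k)^2}=o(1).
\]
By (i), the left side equals the total probability of the labels with $\pi_i>k^{-\epsilon}$ at \emph{every} node of depth $j$. So for large $k$, every node has $J/2=g(1-o(1))\ge\gamma$.
\end{proof}

\end{document}
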